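# Reversing Factual Transitions for Off-Policy Policy Evaluation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The representation balancing method of Liu et al. relies on factual transitions, where the logged action agrees with a deterministic evaluation policy. Its loss treats the two ends of such a transition symmetrically. We ask whether anything can be learned by following a factual transition backward in time. We show that the undirected graph of factual transitions decides when individual policy values can be estimated. For tabular MDPs with bounded transition densities and known logging marginals, we determine the minimax number of trajectories $n^*$ for every profile of state counts and action probabilities, up to logarithms and polynomial factors in the remaining parameters. Following transitions only forward can cost nearly $(n^*)^{3/2}$ trajectories, and this exponent is sharp. For fully balanced MDPs with $S$ states per step and match probability $p$, we find the exact long-horizon threshold $(1-p)S/(2p)$. A forward path needs at least twice as many trajectories.

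## 1 Introduction

Off-policy policy evaluation (OPPE) predicts the outcome of a policy from trajectories logged under another. When the evaluation policy is deterministic, a logged trajectory stops being a sample of that policy at its first disagreement with it. The probability of avoiding all disagreements usually decays exponentially in the horizon.

Liu et al. [1] call the agreeing sequences *factual*. They fit a model with extra weight on these sequences, and penalize the distance between factual and counterfactual state distributions. Their target is the individual policy value $V^\pi(s_0)$. On a factual transition without reward, their transition loss is
$$\big(\widehat V_t(s_t)-\widehat V_{t+1}(s_{t+1})\big)^2,$$
where $\widehat V$ is the model's own value function. This loss does not distinguish the earlier state from the later one. It passes information along any chain of factual transitions, including a chain that turns back in time. In residual methods [2], this behavior is regarded as a source of bias. Importance sampling, marginalized importance sampling and tabular models all use a reward only if a *forward* chain leads to it.

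We ask whether the other chains carry usable information. In particular, can a policy be evaluated when not one of its trajectories can be assembled from the logged transitions?

It can, and we determine the gain. Our first result is a formula for the minimax sample complexity when the number of states and the match probability vary arbitrarily over time. It can be polynomially smaller than the sample size at which a forward chain first appears. Our second result gives the exact constant when the balance sought in [1] is perfect and all steps have the same number of states. It rests on an inequality showing that the bias from backward steps can be removed by analytic continuation, uniformly in the horizon.

## 2 Related Work

Importance sampling [3] and the finite sample bound of [1] need at least $1/u$ trajectories, where $u$ is the probability of a fully factual sequence. Marginalized importance sampling [4, 5] removes this cost when all states are well visited. The guarantee of Yin and Wang [5] requires more trajectories than there are states at any step. Recursive moment matching [6] gives data-dependent bounds for general classes, and reduces to the empirical model on fully observed tabular problems. Fonteneau et al. [7] assemble artificial trajectories from logged transitions, always forward in time. Our bounds also cover the regime where most states are never seen and no factual trajectory exists. Unlike these works, we assume that the logging marginals are known.

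Spectral methods use back-and-forth chains implicitly. Jedra et al. [8] decode regular time-homogeneous block MDPs when the number of visits per state diverges. In bipartite block models and matrix completion, about $\sqrt{d_1d_2}$ observations of a $d_1\times d_2$ matrix determine its singular space on the shorter side [9, 10, 11]. Our Lemma 1 adapts that known fact. What is new in Theorem 1 is the optimal way to combine such steps over a horizon, together with the matching lower bound.

Our density condition is pushforward concentrability [12]. Our hard instances hide labels in a large state space, as in [13, 14]. The idea of inserting back-and-forth steps and extrapolating them away comes from zero-noise extrapolation in quantum computing [15]. Here the operators are not unitary, and a horizon-free bound (Theorem 2) is needed to justify the extrapolation.

## 3 Preliminaries: Notation and Setting

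The MDP has layers $\mathcal S_0,\dots,\mathcal S_H$, with $|\mathcal S_t|\le S_t$ for given integers $S_t\ge2$. A reward $Y\in[0,1]$ arrives at the end, and its law depends only on $s_H$. Write $r(s_H)$ for its mean. We observe $n$ independent trajectories of a Markov behavior policy $\mu$. The evaluation policy $\pi$ is deterministic.

Let $\nu_t$ be the law of $s_t$ under $\mu$, and omit states of mass zero. Norms and inner products on layer $t$ are those of $L^2(\nu_t)$. Put $P_t(s,s')=T(s'|s,\pi(s))$. For $i<j$, let $P_{ij}=P_i\cdots P_{j-1}$, and let $P_{ji}$ be its adjoint. Then $V^\pi=P_{0H}r$. We make three assumptions.

1. $\mu(\pi(s)|s)\ge p_t>0$ for $s\in\mathcal S_t$.
2. $P_t(s,s')\le K\nu_{t+1}(s')$ for all $t,s,s'$.
3. The learner knows $\mu$, $K$ and the marginals $\nu_t$.

For $i<j$, set $u_{ij}=u_{ji}=\prod_{i\le t<j}p_t$. A problem is *fully balanced* if equality holds in Assumption 1 and every $s_t$ is uniform under both policies. The behavior, evaluation, factual and counterfactual state distributions then coincide. The penalty of [1] vanishes for every representation, and $u_{0H}$ is its marginal action probability.

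Most initial states may be unseen, so we predict through a given representation $\phi:\mathcal S_0\to\mathbb R^d$. The excess error for individual policy values is
$$\mathcal E(\widehat V)=\mathbb E\|\widehat V-V^\pi\|^2-\min_w\|w^\top\phi-V^\pi\|^2 .$$

The *factual graph* has a site $(t,s)$ for each state and an edge for each logged transition with $a_t=\pi(s_t)$. A *forward path* is a path from layer $0$ to layer $H$ along which time increases. A *run* is a maximal stretch of one trajectory in which every transition is factual.

## 4 Sample Complexity of Individual Policy Values

**Definition 1.** For a window $0\le i<j\le H$, let
$$N_{ij}(n)=n\,u_{ij}\prod_{i<t<j}\max\{1,n/S_t\}.$$
Layers $k\ne l$ are *linked* at $n$ if $n u_{kl}\ge\sqrt{S_kS_l}$. Let $n^{\to}$ be the least real $n$ such that $N_{ij}(n)\ge1$ for every window. Let $n^*$ be the least real $n$ such that every window either has $N_{ij}(n)\ge1$ or contains a linked pair $i<k<l<j$.

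Roughly, $N_{ij}$ counts forward chains across the window. Between linked layers, a round trip does not reduce the number of chains, so repeated round trips can make up for earlier losses.

**Theorem 1.** *Fix any $H$, $(S_t)$ and $(p_t)$.*

*(a) For $\varepsilon\in(0,1)$, the estimator of Section 5.1 has $\mathcal E\le\varepsilon$ on every problem satisfying Assumptions 1–3, once*
$$n\ge n^*\cdot\mathrm{poly}\big(H,K,d,1/\varepsilon,\log 2n^*\big).$$

*(b) If $n\le n^*/(6H)$, every estimator has $\mathcal E\ge1/6$ on some fully balanced problem with two actions, $K=d=2$, and $V^\pi$ linear in $\phi$.*

*(c) With $n^\to$ in place of $n^*$, the guarantee in (a) is attained using forward paths alone. If $n\le n^\to/(6H)$, then on the problems in (b) a forward path exists with probability at most $1/(3H)$.*

**(Proof Sketch)** Round trips between linked layers reveal a low-dimensional representation of the smaller layer. We arrange these representations so that their errors do not interact, and cross the windows between them forward. For the lower bound, we hide signs that can be compared only within a component of an undirected graph. Full proofs of all results are in the appendix. ∎

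Definition 1 gives $n^*\le n^\to\le\min\{1/u_{0H},\max_{t<H} S_t/p_t\}$. The two terms on the right are the scales of ordinary and marginalized importance sampling. The next result measures what backward steps add.

**Proposition 1.** *Always $n^\to\le(n^*)^{3/2}$. The exponent cannot be lowered, even when $p_t=1/2$ and $H=O(\log n^*)$.*

When all layers have the same size, the gain is hidden in the polynomial factors of Theorem 1. To expose it we must use chains that reverse at a constant fraction of their steps. Their bias is substantial. In a fully balanced problem, minimizing the population loss of Section 1 over the values gives
$$\widehat V_t=\tfrac12\big(P_t\widehat V_{t+1}+P_{t-1}^\top\widehat V_{t-1}\big),$$
which is not the Bellman equation.

**Definition 2.** Consider a fully balanced problem with $S$ states per layer, so that each $P_t$ is doubly stochastic. Fix $\beta\in(0,1)$ and $z\in[0,1)$. A walk starts forward from $s\in\mathcal S_0$. From layer $t$ it moves forward by $P_t$ and backward by $P_{t-1}^\top$. It turns with probability $z\beta$ after a forward step, and with probability $\beta$ after a backward step. It ends when it returns to layer $0$ or fails to turn at layer $H$. Let $F(z)(s)$ be the expected sum of $r$ over its visits to layer $H$.

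**Theorem 2.** *$F$ extends analytically to the complex unit disk, with $F(0)=V^\pi$ and*
$$\|F(z)\|^2\le\frac{\|r\|^2}{\beta(1-|z|^2)}.$$

The bound involves neither $H$ nor $S$. Thus walks with $z$ near $1$, which barely prefer either direction of time, determine the policy value stably.

**Theorem 3.** *Consider fully balanced problems with $S$ states per layer, $p_t=p\in(0,1)$, and $T(s'|s,a)\le K/S$ for all actions. Fix $p$ and $d$, and let $S\to\infty$ with $n/S\to c_0$.*

*(a) If $c_0>\frac{1-p}{2p}$ and $KH^9/S\to0$, the estimator of Section 5.2 has $\mathcal E\le o(1)$, uniformly over these problems.*

*(b) If $c_0<\frac{1-p}{2p}$, $S$ is even and $H/\log S\to\infty$, every estimator has $\mathcal E\ge\frac14-o(1)$ on some such problem with $K=d=2$.*

*(c) If $c_0<\frac{1-p}{p}$, $KH/S\to0$ and $H/\log S\to\infty$, then in every such problem a forward path exists with probability $o(1)$.*

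The constant prediction $1/2$ has error at most $1/4$. So the transition is from no improvement over guessing to vanishing excess error.

## 5 Algorithms for Reversing Factual Transitions

### 5.1 Arbitrary layer sizes

Let $W_{ij}=W_{ji}$ be the product of $\mathbb 1\{a_t=\pi(s_t)\}/\mu(a_t|s_t)$ over the transitions between layers $i$ and $j$. A batch of $m$ trajectories gives the estimate
$$(\widehat P_{ij}f)(s)=\frac1m\sum_{\text{batch}}W_{ij}\,\frac{\mathbb 1\{s_i=s\}}{\nu_i(s)}\,f(s_j).$$
It is unbiased for $P_{ij}f$ in either order of $i$ and $j$. Every estimate below uses a separate batch.

1. Among layers $1,\dots,H-1$, call $l\neq k$ a *partner* of $k$ if $n^*u_{kl}\ge\sqrt{S_k\max\{S_k,S_l\}}$. A layer with a partner is an *anchor*. For each anchor $k$, fix a nearest partner $l$. The interval between them is the *fold* of $k$.
2. *Keep* layers $0$ and $H$ and every anchor that is not strictly inside a fold. Consecutive kept layers bound a *segment*.
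3. The *stops* $0=t_0<\dots<t_L=H$ are the kept layers, together with the layers having $S_t\le n^*$ in those segments that have no anchor strictly inside.
4. At each kept anchor $k$, learn a projection onto the leading eigenspace of $\widehat P_{kl}\widehat P_{lk}$, as specified in Lemma 1. Let $\Pi_q$ be this projection when $t_q=k$. Let $\Pi_0$ project onto the span of $\phi$, and let $\Pi_q=I$ at all other stops.
5. Return $\Pi_0\widehat P_{t_0t_1}\Pi_1\cdots\Pi_{L-1}\widehat P_{t_{L-1}t_L}r$, clipped to $[0,1]$. The last batch uses its observed $Y$ in place of $r(s_H)$.

### 5.2 Fully balanced problems

Choose $c$ with $\frac{1-p}{2p}<c<c_0$, and retain a $\mathrm{Poisson}(cS)$ number of trajectories. Put
$$a=p(1+c),\qquad b=pc,\qquad\beta=b/(a+b).$$
Since $a+b>1$, there is a closed interval $I\subset(0,1)$ of positive length on which $1-z\beta\le a$.

For $z\in I$, place $M=\lceil(S/K)^{1/3}\rceil$ root particles at independent uniform sites of layer $0$. Process particles in breadth-first order. Each non-root particle has a direction and a *carrier*, the trajectory on which it arrived.

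A particle *opens* its site by collecting all trajectories through it that were not collected before. Its candidate moves are their factual transitions at that site, in either direction, and its carrier's next transition in its own direction, if factual. Each candidate independently becomes a child with the following probability.

| Particle | Forward candidate | Backward candidate |
|---|---|---|
| Root | $1$ | none |
| Arrived forward | $(1-z\beta)/a$ | $z\beta/b$ |
| Arrived backward | $\beta/b$ | $(1-\beta)/a$ |

Children at layer $0$ are dropped. Each particle at layer $H$ reports its carrier's reward. Let $Z_i$ be the total reported below root $i$, which sits at state $s^i$. Estimate $\langle h,F(z)\rangle$ by $\frac1{Mb}\sum_ih(s^i)Z_i$.

Do this for each $h$ in an orthonormal basis of the span of $\phi$, at several points of $I$. Extrapolate to $z=0$ by (4) below, and clip the resulting predictor to $[0,1]$.

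## 6 Examples

**Backward steps can save a polynomial factor.** Let $p_t=1/2$ and $S=2^m$. Take $J$ pairs of adjacent layers of size $S$, separated from each other and from both ends by $m$ steps. Let all other layers have $S^4$ states. This describes a rich process that occasionally passes through standardized checkpoints.

At $n=2S$ each of the $J$ pairs is linked. A window with no such pair strictly inside has length at most $m+2$, and contains two small layers if equality holds. In either case $N_{ij}(2S)\ge1$, so $n^*\le2S$. On the other hand, for $S\le n\le S^4$,
$$N_{0H}(n)=n\,2^{-J}S^{-(J+1)}(n/S)^{2J},$$
so $n^\to\ge S^{(3J+1)/(2J+1)}$. For fixed $J$, $K$, $d$ and $\varepsilon$, Theorem 1 needs $S\,\mathrm{polylog}\,S$ trajectories. A fully factual trajectory needs more than $S^{J+1}$.

**Backward steps also help when all layers are alike.** With two actions and $0.2$-greedy logging, $p=0.9$. In the setting of Theorem 3, evaluation becomes possible at $S/18$ trajectories. No forward path appears before $S/9$.

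## 7 Discussion and Conclusion

The symmetry of the loss in [1] lets it reach data that forward methods cannot use. We have shown that this information can be extracted without its bias, and that doing so attains the statistical limit.

Both estimators use the logging marginals, and neither is the minimizer of the original loss. The polynomial in Theorem 1 is not optimized, and we have run no experiments. We leave open the sample complexity with unknown marginals, and the exact constant without full balance.

## References

[1] Y. Liu, O. Gottesman, A. Raghu, M. Komorowski, A. Faisal, F. Doshi-Velez, E. Brunskill. Representation balancing MDPs for off-policy policy evaluation. NeurIPS, 2018.

[2] L. Baird. Residual algorithms: reinforcement learning with function approximation. ICML, 1995.

[3] D. Precup, R. Sutton, S. Singh. Eligibility traces for off-policy policy evaluation. ICML, 2000.

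[4] T. Xie, Y. Ma, Y.-X. Wang. Towards optimal off-policy evaluation for reinforcement learning with marginalized importance sampling. NeurIPS, 2019.

[5] M. Yin, Y.-X. Wang. Asymptotically efficient off-policy evaluation for tabular reinforcement learning. AISTATS, 2020.

[6] X. Li, N. Jiang. Q-MMR: off-policy evaluation via recursive reweighting and moment matching. arXiv:2605.06474, 2026.

[7] R. Fonteneau, S. Murphy, L. Wehenkel, D. Ernst. Batch mode reinforcement learning based on the synthesis of artificial trajectories. Ann. Oper. Res., 2013.

[8] Y. Jedra, J. Lee, A. Proutière, S.-Y. Yun. Nearly optimal latent state decoding in block MDPs. AISTATS, 2023.

[9] V. Feldman, W. Perkins, S. Vempala. Subsampled power iteration: a unified algorithm for block models and planted CSP's. NeurIPS, 2015.

[10] L. Florescu, W. Perkins. Spectral thresholds in the bipartite stochastic block model. COLT, 2016.

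[11] A. Montanari, N. Sun. Spectral algorithms for tensor completion. Comm. Pure Appl. Math., 2018.

[12] T. Xie, N. Jiang. Batch value-function approximation with only realizability. ICML, 2021.

[13] D. Foster, A. Krishnamurthy, D. Simchi-Levi, Y. Xu. Offline reinforcement learning: fundamental barriers for value function approximation. COLT, 2022.

[14] Z. Jia, A. Rakhlin, A. Sekhari, C.-Y. Wei. Offline reinforcement learning: role of state aggregation and trajectory data. COLT, 2024.

[15] T. Giurgica-Tiron, Y. Hindy, R. LaRose, A. Mari, W. Zeng. Digital zero noise extrapolation for quantum error mitigation. IEEE QCE, 2020.

[16] J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.

[17] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.

## A Proofs of Theorem 1 and Proposition 1

### A.1 The upper bound

For $i\ne j$, the kernel of $P_{ij}$ with respect to $\nu_j$ lies in $[0,K]$. Hence $\|P_{ij}\|\le\|P_{ij}\|_{\rm HS}\le K$, where HS denotes the Hilbert–Schmidt norm. Since $W_{ij}\le1/u_{ij}$,
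$$\mathbb E\big[W_{ij}^2\,g(s_i)^2f(s_j)^2\big]\le\frac K{u_{ij}}\|g\|^2\|f\|^2.\tag{1}$$

We use the matrix Bernstein inequality [16, Theorem 1.6]. Let $X_\tau$ be independent centered $d_1\times d_2$ matrices of norm at most $R$. Suppose that $\sum\mathbb EX_\tau X_\tau^\top$ and $\sum\mathbb EX_\tau^\top X_\tau$ have norm at most $v$. Then $\|\sum X_\tau\|\le\sqrt{2v\ell}+2R\ell/3$, except with probability $(d_1+d_2)e^{-\ell}$.

**Lemma 1.** *Let $k\ne l$, $d_1=S_k$, $d_2=\max\{S_k,S_l\}$ and $\delta\in(0,1)$. There is $G=\mathrm{poly}(K,1/\delta,\log d_2)$ with the following property. Two batches with $mu_{kl}\ge G\sqrt{d_1d_2}$ yield an orthogonal projection $\Pi$ such that, with probability at least $1-\delta$,*
$$\operatorname{rank}\Pi\le12K^2/\delta^2,\qquad\|(I-\Pi)P_{kl}\|\le\delta.$$

*Proof.* Let $\eta=\delta^2/(8K^2)$. Set to zero the rows with $\nu_k(s)<\eta/d_1$ and the columns with $\nu_l(s')<\eta/d_2$. This turns $P_{kl}$ into $Q$, and its two estimates into $\widehat Q_1,\widehat Q_2$. We have $\|P_{kl}-Q\|_{\rm HS}^2\le2\eta K^2=\delta^2/4$.

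Work in the orthonormal bases $\mathbb 1_s/\sqrt{\nu(s)}$. Each trajectory contributes to one entry of $\widehat Q$, by at most $1/(\eta G)$. By (1), the second moments of the contributions to any one entry sum to at most $K/(mu_{kl})$.

Let $B$ be a fixed matrix with $q\le d_2$ columns and largest row norm $\rho(B)$. For $(\widehat Q-Q)B$ we may then take $v=K\max\{d_1,q\}\|B\|^2/(mu_{kl})$ and $R=2\rho(B)/(\eta G)$. Put
$$\ell=\log\frac{2d_2(d_2+3)}\delta,\qquad\lambda=(d_2/d_1)^{1/4},\qquad\gamma=2\sqrt{K\ell/G}+\frac{2\ell}{\eta G},$$
and choose $G$ so that $3K\gamma\le\delta^2/12$. Each of the following bounds fails with probability at most $\delta/(d_2+3)$:
$$\|\widehat Q-Q\|\le\gamma\lambda,\qquad\|(\widehat Q-Q)B\|\le\gamma\max\{\|B\|/\lambda,\rho(B)\}\quad(q\le d_1).$$

Apply these to $\widehat Q_2$, taking for $B$ each coordinate vector and then $Q^\top$. We find that $\|\widehat Q_2\|\le2K\lambda$, that its columns have norm at most $2K$, and that $\|(\widehat Q_2-Q)Q^\top\|\le K\gamma$. Now condition on $\widehat Q_2$ and apply the second bound to $\widehat Q_1$ with $B=\widehat Q_2^\top$. Altogether,
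$$\|\widehat Q_1\widehat Q_2^\top-QQ^\top\|\le3K\gamma\le\delta^2/12 .$$

Symmetrize $\widehat Q_1\widehat Q_2^\top$, and let $\Pi$ project onto its eigenvectors with eigenvalue at least $\delta^2/6$. Weyl's inequality and $\operatorname{tr}QQ^\top\le K^2$ give the rank bound. Also $\|(I-\Pi)Q\|^2\le\delta^2/6+\delta^2/12=\delta^2/4$. ∎

**Lemma 2.** *The fold of each kept anchor lies in a segment adjacent to that anchor. If a segment has no anchor strictly inside, all its subwindows satisfy $N_{ij}(n^*)\ge1$. Every other segment $[i,j]$ satisfies $n^*u_{ij}\ge1$.*

*Proof.* The first claim holds because no kept layer is strictly inside a fold. The smaller layer of a linked interior pair is an anchor, so the second claim follows from Definition 1.

Consider the fold of $k$, with partner $l$. A layer $t$ strictly inside is not a partner of $k$, although $u_{kt}\ge u_{kl}$. Hence $S_t>\max\{S_k,S_l\}$. In particular, two folds cannot cross: if each had an end strictly inside the other, each of those ends would be larger than the other.

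Suppose such a $t$ is an anchor. We claim that $l$ is an anchor too. If $S_l\le S_k$, then $k$ is a partner of $l$. Otherwise $n^*u_{kl}\ge\sqrt{S_kS_l}$ and $n^*u_{kt}<\sqrt{S_kS_t}$, so $u_{tl}>\sqrt{S_l/S_t}$. Since $t$ is an anchor, $n^*\ge S_t$. Thus $n^*u_{tl}\ge\sqrt{S_lS_t}$, and $t$ is a partner of $l$.

Now let a segment have an anchor strictly inside. Take a maximal fold with that anchor strictly inside. Its ends are anchors, and they are kept, by maximality and the absence of crossings. So this fold is the segment, and the last claim follows. ∎

**Proof of Theorem 1(a).** Apply Lemma 1 at each kept anchor with $\delta=\varepsilon/(16HK^3)$. Batches of size $Gn^*$ suffice, and $d_2\le(n^*)^2$. All applications succeed except with probability $\varepsilon/16$. Condition on success, and put $d'=12K^2/\delta^2$.

*Bias.* Attach each learned projection to the segment containing its fold. By Lemma 1 and its adjoint form, this changes each segment operator $P_{ij}$ by at most $2K\delta$. Expand a product of consecutive modified segment operators. A term with $k$ error factors has norm at most $(2K\delta)^kK^{k+1}$, since each stretch between errors is the identity or some $P_{ij}$. The product therefore differs from the unmodified one by at most
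$$K\big((1+2K^2\delta)^H-1\big)\le4HK^3\delta=\varepsilon/4.\tag{2}$$

For $l<q$, let $A_{lq}=\Pi_lP_{t_lt_{l+1}}\Pi_{l+1}\cdots\Pi_q$. Cut this product at the kept layers. Its first and last pieces have Hilbert–Schmidt norm at most $K$, and the middle has operator norm at most $2K$ by (2). So $\|A_{lq}\|_{\rm HS}\le B:=2K^3$.

*Variance.* Let $X_L=r$, and let $X_l$ be the vector computed at stop $l$. Write $X_l=\Pi_l(P_{t_lt_{l+1}}X_{l+1}+\xi_l)$. Put
$$v_L=1,\qquad v_l=\mathbb E\|X_l\|^2\quad(l<L),\qquad e_l=\frac{Kv_{l+1}}{m\,u_{t_lt_{l+1}}}.$$
By (1), or its analogue with $Y^2\le1$ for the last batch, $\mathbb E\langle g,\xi_l\rangle^2\le e_l\|g\|^2$. Hence $\mathbb E\|A\xi_l\|^2\le e_l\|A\|_{\rm HS}^2$ for every fixed $A$. The $\xi_q$ are martingale differences in decreasing order of $q$, and
$$X_l=A_{lL}r+\sum_{l<q<L}A_{lq}\xi_q+\Pi_l\xi_l .\tag{3}$$
Therefore $v_l\le B^2(1+\sum_{q>l}e_q)+e_l\operatorname{rank}\Pi_l$.

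Let $\bar e=\varepsilon/(2HB^2+2d)$ and $D=1+(2B^2+d')/\bar e$, and take $m\ge DKn^*$. We show by backward induction that $e_l\le\bar e$. For $q>l$, the induction hypothesis gives $v_q\le2B^2+d'$ at kept layers, and $v_q\le2B^2+S_{t_q}e_q$ at other stops. Substitute these bounds repeatedly, up to the next kept layer $t_{q'}$:
$$e_l\le(2B^2+d')\sum_{q=l+1}^{q'}D^{-(q-l)}\,\frac{\prod_{l<i<q}S_{t_i}}{(n^*)^{q-l}\,u_{t_lt_q}} .$$
In a segment with no interior anchor, the fraction equals $1/N_{t_lt_q}(n^*)$. In any other segment there is one term, with fraction $1/(n^*u_{t_lt_{l+1}})$. By Lemma 2 the fractions are at most $1$, so $e_l\le(2B^2+d')/(D-1)=\bar e$.

By (2) and (3),
$$\mathbb E\|X_0-\Pi_0V^\pi\|^2\le\varepsilon^2/16+(HB^2+d)\bar e\le9\varepsilon/16 .$$
By Pythagoras this is the excess error before clipping. Clipping cannot increase the error, and it bounds the error by $1$ on the failure event. At most $3H$ batches are used. ∎

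The same proof, with $n^\to$ in place of $n^*$ and no anchors, gives the first claim of Theorem 1(c).

### A.2 The lower bound

**Proof of Theorem 1(b) and the rest of (c).** States in layer $t$ are pairs $(x,y)$, where $x$ takes $\lfloor S_t/2\rfloor\ge S_t/3$ values and $y=\pm1$. Draw independent fair signs $\theta$ and $\xi_t(x)$ for $0<t<H$. Set $\xi_0\equiv1$ and $\xi_H\equiv\theta$. The *label* of $(x,y)$ is $y\xi_t(x)$.

The initial state is uniform. The factual action, taken with probability $p_t$, moves to a uniform state with the same label. The other action moves to a uniform state. The reward is $(1+y_H)/2$. This problem is fully balanced with $K=2$, and $V^\pi(x,y)=(1+\theta y)/2$. Take $\phi=(1,y)$.

Project the factual graph onto the sites $(t,x)$. Suppose no component meets both layer $0$ and layer $H$. Flipping $\theta$, together with $\xi$ on all components that meet layer $H$, then preserves the likelihood. So $\theta$ is fair given the data, and the posterior risk is at least $1/4$. It remains to bound the probability of a connection by $1/(3H)$.

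For $n_0<n^*$, some window $(i,j)$ has $N_{ij}(n_0)<1$ and no pair linked at $n_0$ strictly inside. A connection gives a chain of runs $R_1,\dots,R_m$ and layers $t_0=i,t_1,\dots,t_m=j$. Here $R_q$ covers $t_{q-1}$ and $t_q$, and for $q<m$ it meets $R_{q+1}$ at the layer $t_q\in(i,j)$. In a shortest chain the runs are distinct and consecutive layers differ.

All actions and $x$-coordinates in the data are independent, and distinct runs involve disjoint variables. For a given layer sequence, the expected number of such chains is therefore at most $3^{m-1}(n/n_0)^mw$, where
$$w=n_0^m\prod_{q=1}^m u_{t_{q-1}t_q}\Big/\prod_{q=1}^{m-1}S_{t_q}.$$

If a layer repeats, the cycle between its occurrences contributes a product of factors $n_0u_{kl}/\sqrt{S_kS_l}<1$. Deleting the cycle increases $w$. If no layer repeats, then $w\le N_{ij}(n_0)$. Thus $w<1$ in all cases, and the connection probability is at most
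$$\sum_{m\ge1}(3H)^{m-1}(n/n_0)^m .$$
As $n_0\uparrow n^*$, this tends to a limit of at most $1/(3H)$.

For forward paths the layers increase, so none repeats. The same count then applies to any window with $N_{ij}(n_0)<1$, and such a window exists whenever $n_0<n^\to$. ∎

### A.3 Proof of Proposition 1

Let $n=n^*\ge1$ and $n'=n^{3/2}$. We show that $N_{ij}(n')\ge\sqrt n$ by induction on $j-i$. If $N_{ij}(n)\ge1$, this is immediate. Otherwise the window contains a linked pair $k<l$, so $S_kS_l\le n^2u_{kl}$. Then
$$N_{ij}(n')\ge N_{ik}(n')\,\frac{n'u_{kl}}{S_kS_l}\,N_{lj}(n')\ge\sqrt n\cdot n^{-1/2}\cdot\sqrt n .$$
Sharpness follows from the first example of Section 6, with $J$ large. ∎

## B Proof of Theorem 2

Let $f_t$ and $g_t$ be the values of the walk on arriving at layer $t$ forward and backward, respectively. Put $x_t=P_tf_{t+1}$ and $y_t=P_{t-1}^\top g_{t-1}$. Then $F(z)=x_0$, $g_0=0$ and $f_H=r+z\beta y_H$. For $0<t<H$,
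$$f_t=(1-z\beta)x_t+z\beta y_t,\qquad g_t=\beta x_t+(1-\beta)y_t .$$
For $z\in[0,1)$ the walk ends almost surely, so this linear system is nonsingular. Its solution is a rational function of $z$. It suffices to prove the bound at complex $|z|<1$ where the system is nonsingular, since all singularities of $F$ in the disk are then removable.

With the inner product linear in its first argument, define
$$Q(f,g)=\|f-zg\|^2-|z|^2\|f-g\|^2=(1-|z|^2)\|f\|^2-2\operatorname{Re}\big[(\bar z-|z|^2)\langle f,g\rangle\big].$$
We have $\|x_t\|\le\|f_{t+1}\|$ and $\langle x_t,g_t\rangle=\langle f_{t+1},y_{t+1}\rangle$. The second expression for $Q$ gives $Q(x_t,g_t)\le Q(f_{t+1},y_{t+1})$.

For $0<t<H$, the system gives
$$f_t-zy_t=x_t-zg_t,\qquad f_t-y_t=(1-z\beta)(x_t-y_t),\qquad x_t-g_t=(1-\beta)(x_t-y_t).$$
Since $|1-z\beta|\ge1-\beta$, the first expression for $Q$ gives $Q(f_t,y_t)\le Q(x_t,g_t)$. Chaining these inequalities,
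$$(1-|z|^2)\|F(z)\|^2=Q(x_0,g_0)\le Q(f_H,y_H)=\|U\|^2-\|W\|^2,$$
where $U=f_H-zy_H$ and $W=z(f_H-y_H)$.

The terminal condition implies $(1-z\beta)U-(1-\beta)W=(1-z)r$. Put $A=|1-z\beta|$ and $B=1-\beta$. Then
$$|1-z|^2\|r\|^2\ge(A\|U\|-B\|W\|)^2\ge(A^2-B^2)(\|U\|^2-\|W\|^2).$$
The last step drops the square $(B\|U\|-A\|W\|)^2$. Finally,
$$A^2-B^2=\beta|1-z|^2+\beta(1-\beta)(1-|z|^2)\ge\beta|1-z|^2,$$
so $\|U\|^2-\|W\|^2\le\|r\|^2/\beta$. ∎

## C Proof of Theorem 3

Put $\kappa=K/S$. Constants $C$ do not depend on $S$, $H$, $K$ or the MDP.

### C.1 Above the threshold

**Lemma 3.** *For fixed $z\in I$ and $\|h\|=1$, the particle estimate differs from $\langle h,F(z)\rangle$ by $o(1)$ in probability, uniformly over the problems in (a).*

*Proof.* The Poisson count is at most $n$ with probability $1-o(1)$, so we may treat the data as a Poisson process of trajectories. In an *ideal* version of the algorithm, each opening draws an independent $\mathrm{Poisson}(c)$ number of trajectories conditioned to pass through the site. The actual algorithm is obtained by deleting the draws that pass through a previously opened site. This follows from the independence of a Poisson process on disjoint sets.

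*Shape and states.* Full balance makes the behavior kernel and $P_t$ doubly stochastic. The kernel conditional on a non-factual action is then doubly stochastic too. Consequently, a trajectory's match indicators are independent $\mathrm{Bernoulli}(p)$ variables even after conditioning on one of its states.

Call the numbers of draws, their match indicators and the retention coins the *shape* of the ideal process. Glue each drawn trajectory to the particle that drew it. Given the shape, the states form a Markov chain indexed by the resulting forest. The roots are independent and uniform, and all kernels have entries at most $\kappa$.

*Mean.* A particle at an interior layer has on average $a$ continuing candidates and $b$ reversing candidates. At layer $H$ only the reversing ones remain. After retention, the mean numbers of children are exactly the step probabilities of Definition 2. A root has $b$ children on average. Summing over lines of descent gives $\mathbb E[Z_i\mid s^i]=bF(z)(s^i)$.

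*Size.* Let $\omega=\pm1$ be the direction of the walk's last step, and treat its exit at layer $H$ as a step to $H+1$. The quantity
$$t+\Big(\frac1{\beta(1+z)}-1\Big)\omega$$
has drift $(1-z)/(1+z)$ for either value of $\omega$. By optional stopping, the expected lifetime from any start is at most $CH$.

Let $N$ count the particles and drawn trajectories in a particle's subtree. Then $\mathbb EN\le CH$. The number of children is at most $1+2\,\mathrm{Poisson}(c)$, and their subtree sizes $N_j$ are conditionally independent. Thus $\mathbb EN^2\le CH^2+\mathbb E\sum_jN_j^2$. Iterating over finitely many generations and using monotone convergence gives $\mathbb EN^2\le CH^3$. Since each $Z_i$ is at most the size of its tree, the ideal estimate has variance at most $CH^3/M$.

*Coupling.* Given the shape, two distinct vertices of the forest in the same layer have the same state with probability at most $\kappa$. To see this, choose one that is not an ancestor of the other, and condition on everything outside its subtree. A union bound over pairs consisting of a draw and an earlier particle shows that some deletion occurs with probability at most $C\kappa M^2H^3$.

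Both bounds are $O(H^3\kappa^{1/3})=o(1)$. ∎

**Proof of Theorem 3(a).** Fix $R\in(\max I,1)$ and distinct points $z_1,\dots,z_k\in I$. The Blaschke product $B(z)=\prod_jR(z-z_j)/(R^2-z_jz)$ has modulus $1$ on $|z|=R$. Let $f(z)=\langle h,F(z)\rangle$, and integrate $f(z)B(0)/(zB(z))$ around that circle. The residue theorem and Theorem 2 give
$$\Big|f(0)-\sum_j\gamma_jf(z_j)\Big|\le\frac{(\max I/R)^k}{\sqrt{\beta(1-R^2)}},\qquad\gamma_j=-\frac{B(0)}{z_jB'(z_j)}.\tag{4}$$

The coefficients do not depend on the MDP or on $H$. Let $k\to\infty$ slowly enough. By Lemma 3, each of the at most $d$ coordinates of the projection of $V^\pi$ is estimated consistently. Clipping turns convergence in probability into $\mathcal E\le o(1)$. ∎

### C.2 Below the threshold

**Proof of Theorem 3(b).** The paired states of Appendix A.2 lose a factor of two, so we hide an arbitrary bisection instead.

Fix a sign vector $\sigma_0\in\{\pm1\}^S$ with sum zero. Draw $\sigma_1,\dots,\sigma_{H-1}$ independently and uniformly among such vectors. Put $\sigma_H=\theta\sigma_0$ for a fair sign $\theta$. The factual action moves to a uniform state of the same sign, and the other action moves to a uniform state. The reward is $(1+\sigma_0(s_H))/2$. Then $V^\pi=(1+\theta\sigma_0)/2$, and we take $\phi=(1,\sigma_0)$.

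It suffices to show that the posterior mean of $\theta$ tends to zero in probability. We may assume $H\le\log^2S$, since appending layers with signs $\theta\sigma_0$ adds no information. Fix $c$ with $c_0<c<\frac{1-p}{2p}$.

*Step 1: components are small.* Let $\ell_{it}$ be the number of transitions in the run of trajectory $i$ that contains layer $t$. It is dominated by a sum of two independent geometric variables with total mean $2p/(1-p)<1/c$. For small fixed $\lambda,\eta>0$, Chebyshev's inequality shows that, with probability $1-O(H/S)$,
$$\sum_i\big(e^{\lambda\ell_{it}}-1\big)\le(1-\eta)^2\lambda S\qquad\text{for all }t.$$
In Steps 1 and 2, condition on such actions and on all signs. The runs are then independent, and each of their states is uniform.

Explore a component by opening one site at a time. Let $X_k$ count the transitions in the new runs found at the $k$th opening, with $X_k=0$ once the exploration ends. An unseen run is conditioned only to avoid fewer than $k$ sites. For $k\le\eta S$, it therefore visits the new site with probability at most $1/((1-\eta)S)$. Hence $\mathbb E[e^{\lambda X_k}\mid\text{past}]\le e^{(1-\eta)\lambda}$.

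Let $D_{ts}$ be the number of logged transitions in the component of $(t,s)$. If $D_{ts}\ge k$, then $X_1+\dots+X_k\ge k$. With $\gamma=\eta\lambda$, we obtain
$$\Pr(D_{ts}\ge k)\le e^{-\gamma k}\qquad(k\le\eta S).\tag{5}$$
In particular, except with probability $Se^{-\gamma H}=o(1)$, no component meets both end layers.

*Step 2: block sums.* The constraints $\sum_s\sigma_t(s)=0$ could still pass information between components. Fix $J$, and divide the layers into consecutive intervals $W_0,\dots,W_J$ of nearly equal length. Assign each component with an edge to a block: block $J$ if it meets layer $H$, and otherwise the block whose interval contains its earliest layer. Let $M_{tj}$ be the sum of the signs of block $j$ in layer $t$.

Exchanging the two halves of every layer shows that $\mathbb EM_{tj}=0$. The Efron–Stein inequality [17, Theorem 3.1] bounds the variance by the sum, over runs, of the expected squared change on deleting that run. A deletion matters only if the run's component meets both layer $t$ and $W_j$. A component with $D$ transitions has at most $D$ runs with an edge, and deleting one changes $M_{tj}$ by at most $D$. By (5) and $D_{ts}\le nH$,
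$$\mathbb EM_{tj}^2\le\sum_s\mathbb E\big[D_{ts}^3;\,D_{ts}\ge\operatorname{dist}(t,W_j)\big]\le CSe^{-\gamma\operatorname{dist}(t,W_j)/2}.\tag{6}$$
Here $C$ does not depend on $J$.

Let $I_t$ count the isolated sites in layer $t$. It is at least the number of unvisited states, which has mean $S(1-1/S)^n$ and variance at most $n$. By Chebyshev's inequality and (6), with probability $1-o(1)$ every layer satisfies
$$I_t\ge Se^{-c}/2,\qquad\sum_j|M_{tj}|\le S^{2/3}.$$
Restrict to this event and to those of Step 1.

*Step 3: the posterior.* Put $\xi_0=1$ and $\xi_J=\theta$, and draw independent fair signs $\xi_1,\dots,\xi_{J-1}$. Reveal $\xi_j\sigma$ on each block $j$, which can only help the learner. Write $\widetilde M_{tj}=\xi_jM_{tj}$ for the revealed sums.

Each value of $(\xi_1,\dots,\xi_J)$ determines $\theta$ and the signs of all non-isolated sites, consistently with the data and both end layers. The likelihood is constant on consistent sign assignments. So the posterior weight of $\xi$ is proportional to the number of ways to sign the isolated sites:
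$$\prod_{0<t<H}\binom{I_t}{\big(I_t+\sum_j\xi_j\widetilde M_{tj}\big)/2}.$$

For $|m|\le S^{2/3}$, Stirling's formula gives
$$\log\binom{I_t}{(I_t+m)/2}=C_t-\frac{m^2}{2I_t}+O(S^{-1/3}),$$
with $C_t$ independent of $m$. The posterior is therefore proportional to
$$\exp\Big(-\sum_{j<k}\Lambda_{jk}\xi_j\xi_k+o(1)\Big),\qquad\Lambda_{jk}=\sum_{0<t<H}\frac{\widetilde M_{tj}\widetilde M_{tk}}{I_t}.$$

By (6) and Cauchy–Schwarz, the expectation of $|\Lambda_{jk}|$ on our event is at most $C$ when $k=j+1$, and is $o(1)$ when $k\ge j+2$. With only adjacent terms present, the products $\xi_{j-1}\xi_j$ are independent, and their product is $\theta$. Up to $o(1)$ in probability, the absolute posterior mean of $\theta$ is thus
$$\prod_{j=1}^J\tanh|\Lambda_{j-1,j}|\le\Big(\tanh\frac1J\sum_{j=1}^J|\Lambda_{j-1,j}|\Big)^J.$$
By Markov's inequality, its expectation is at most $C/x+(\tanh x)^J+o(1)$ for every $x>0$. Let $S\to\infty$, then $J\to\infty$, then $x\to\infty$. ∎

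### C.3 Forward paths

**Proof of Theorem 3(c).** Count the sequences of trajectories that supply the successive edges of a forward path. At each step there are three possibilities. The path stays on its current trajectory, or moves to one of at most $n$ unused trajectories, or returns to one of at most $H$ used ones. The conditional probabilities of the required meeting are $1$, $1/S$ and at most $\kappa$, respectively. The next action is factual with probability $p$. So the expected count is at most
$$np\,\big(p(1+n/S+H\kappa)\big)^{H-1}.$$
This tends to zero, because $p(1+c_0)<1$ and $H/\log S\to\infty$. ∎
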